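\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Power}{\mathrm{Power}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Selection with Noisy Responses\\ under Any Convex Contamination Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

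\begin{document}
\maketitle

\begin{abstract}
Conformalized selection screens candidates with a black-box score while controlling the false discovery rate (FDR). For calibration data with contaminated responses, Yu, Wei and Jing proved asymptotic FDR control and oracle power, given weights that depend on the law of the clean response. In this paper, we determine what is possible without these weights. The noise is only assumed to lie in a convex model, so it may be unknown, instance-dependent, non-invertible or continuous. We show that the problem is governed by one quantity, a Hellinger-penalized envelope of the null probability. Its limit gives the attainable power, which a single procedure reaches while controlling the FDR in finite samples over the whole model. This yields a necessary and sufficient condition for recovering the oracle power. Under regularity conditions, the speed at which the envelope converges gives the smallest power loss of any valid procedure, up to constants. For example, the optimal loss is of order $n^{-1/(2\beta)}$ for additive errors whose characteristic function decays with exponent $\beta\ge1$, and hence $n^{-1/4}$ for Laplace noise.
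\end{abstract}

\section{Introduction}
Automatic labeling and compound screening both require choosing, from a large pool, the candidates whose unobserved responses are favorable. Conformal selection \citep{jin2023} does so with finite-sample FDR control when the calibration responses are clean. \citet{yu2026} showed that contaminated responses can destroy either its validity or its power, and proposed Robust Conformalized Selection (RCS). Their main theorem states that RCS controls the FDR asymptotically and matches the power of the best feasible threshold.

That theorem takes as input the ratio of the clean to the noisy null probability at every feature value. The authors also allow consistent estimates of this ratio, and they avoid it under randomized response. Often, however, one knows much less:
\begin{itemize}
\item In \emph{annotation}, error rates vary across items, and only bounds on them are available. The ratio is then not identified.
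\item In \emph{private data release} and \emph{assay measurement}, a continuous response is observed with additive error. Estimating the ratio is then a conditional deconvolution problem, and a plug-in estimate carries no guarantee at any given sample size.
\end{itemize}
We ask how much power is compatible with FDR control when only a model for the noise is known, and how many calibration points are needed to obtain it.

\subsection{Our Contributions}
We treat both tasks of \citet{yu2026} under an arbitrary convex contamination model.
\begin{itemize}
\item[1.] \emph{The attainable power.} Every valid procedure must control the FDR with the null probability replaced by an explicit upper envelope. One procedure controls the FDR at all sample sizes and attains the best threshold for this envelope (Theorem~\ref{thm:main}). The oracle power of RCS can be recovered throughout the model if and only if the null probability is an upper semicontinuous function of the noisy law (Corollary~\ref{cor:iff}).
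\item[2.] \emph{The optimal rate.} At each regular distribution, we bound the smallest power loss from above and below by the same modulus (Theorem~\ref{thm:rate}). The lower bound covers all valid procedures, including those tailored to that distribution.
\end{itemize}
Both results use a procedure that we call \emph{Surrogate Calibrated Selection} (SCS). It replaces the null indicator by an observable surrogate. Its power loss is the bias of the surrogate plus the \emph{variance} of its sample mean, whereas a confidence bound would pay the standard deviation. When the weights are known, SCS gives both conclusions of the RCS theorem under the same hypotheses, with FDR control in finite samples (Remark~\ref{rem:rcs}).

\paragraph*{Paper outline.}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:effects} describes the limit that contamination imposes. Section~\ref{sec:scs} presents SCS and the main results, which Section~\ref{sec:special} applies to label noise and additive noise. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains all proofs.

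\section{Preliminary}\label{sec:prelim}
\subsection{Problem Setup}
Let $(X_i,Y_i,\tilde Y_i)$, $i\in[n+m]$, be i.i.d.\ from $P$, with values in standard Borel spaces. We observe the calibration pairs $(X_i,\tilde Y_i)_{i\le n}$ and the test features $(X_{n+j})_{j\le m}$.

\paragraph{Task 1.} A fixed classifier $\hat f$ takes values in $[K]$, and a unit is \emph{null} if $Y\ne\hat f(X)$. Groups of predicted classes are handled separately, so we fix one group $\cA\subseteq[K]$. A unit is a \emph{target} if $Y\in\cA$.

\paragraph{Task 2.} A unit is null if $Y\le c$ and a target otherwise. Here we put $\hat f\equiv1$ and $\cA=\{1\}$.

\medskip
A fixed score $U(x)$ lies in $[0,1]$ if $\hat f(x)\in\cA$, and we set $U(x)=\infty$ otherwise. Write $U=U(X)$ and $U_i=U(X_i)$. As in \citet{yu2026}, $U$ has no atoms in $[0,1]$; this can be arranged by adding a random jitter to the score.

A \emph{procedure} maps the observed data and independent randomness to a set $\cR\subseteq\{j:U_{n+j}\le1\}$. Let $e(x)$ be the probability that a unit is null given $X=x$. Conditioning on the observed data gives
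\begin{equation}\label{eq:fdr}
\FDR=\E\left[\frac{\#\{j\in\cR:j\text{ is null}\}}{1\vee|\cR|}\right]
=\E\left[\frac{\sum_{j\in\cR}e(X_{n+j})}{1\vee|\cR|}\right].
\end{equation}
The target level is $\alpha\in(0,1)$. We use the recovery-type power of \citet{yu2026},
\[
\Power=\E\left[\frac{\#\{j\in\cR:j\text{ is not null}\}}{1\vee\#\{j\in[m]:j\text{ is a target}\}}\right],
\]
and write $p$ for the probability of being a target.

\subsection{Recap: Selection with Known Weights}
For a measurable function $\bar e$ with $e\le\bar e\le1$ and for $t\in[0,1]$, define
\[
R(t)=\Pp(U\le t),\quad W(t)=\E[(\bar e(X)-\alpha)\I\{U\le t\}],\quad T(t)=\E[(1-e(X))\I\{U\le t\}].
\]
Let $r(t)=\E[\bar e(X)\mid U\le t]$, with $r(t)=0$ if $R(t)=0$. The largest threshold that is feasible for $\bar e$ is $t^*=\max\{t\in[0,1]:W(t)\le0\}$. Put
\[
R^*=R(t^*),\qquad T^*=T(t^*),\qquad \delta(t)=R(t)-R^*,\qquad \Loss=T^*/p-\Power .
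\]

\begin{assumption}\label{as:feasible}
$R^*>0$, and for every $\eta>0$ some $t$ satisfies $W(t)<0$ and $R(t)\ge R^*-\eta$.
\end{assumption}

When $\bar e=e$, we call $T^*/p$ the \emph{oracle power}, and Assumption~\ref{as:feasible} is part of the regularity condition of \citet{yu2026}. Their main theorem (Section~4.2 there) supposes that the weights
\[
w_k(x)=\Pp(Y\ne k\mid X=x)/\Pp(\tilde Y\ne k\mid X=x)
\]
are bounded and given. It concludes that, as $n,m\to\infty$, RCS has $\limsup\FDR\le\alpha$ and its power tends to the oracle power.

\section{Effects of Contamination on the Attainable Power}\label{sec:effects}
Let $q_x$ be the density of $\tilde Y$ given $X=x$ with respect to a fixed $\sigma$-finite measure.

\begin{definition}
A \emph{contamination model} consists of a nonempty convex set $\cC_k$ of pairs $(e,q)$ for each predicted class $k$, where $e\in[0,1]$ and $q$ is a density. Let $\cP$ be the set of laws for which $U$ has no atoms in $[0,1]$ and $(e(x),q_x)\in\cC_{\hat f(x)}$ almost everywhere. A procedure is \emph{valid} if $\FDR\le\alpha$ for all $n$, $m$ and $P\in\cP$.
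\end{definition}

The dependence on $x$ is unrestricted. Any known channel from $Y$ to $\tilde Y$ with densities gives a convex model, because $e$ and $q$ are linear in the law of $Y$. So does the requirement that the law of $\tilde Y$ given $X=x$ and $Y=y$ lie in a convex set depending on the label $y$.

Let $H^2(q',q)=\int(\sqrt{q'}-\sqrt q)^2$. For a density $q$ that occurs in $\cC_k$ and for $s>0$, define
\begin{equation}\label{eq:Phi}
\Phi_{k,s}(q)=\sup_{(e',q')\in\cC_k}\{e'-sH^2(q',q)\},\qquad \bar e_k(q)=\lim_{s\to\infty}\Phi_{k,s}(q).
\end{equation}
The \emph{envelope} and the \emph{modulus} of $P\in\cP$ are
\[
\bar e(x)=\bar e_{\hat f(x)}(q_x),\qquad \Delta_s(x)=\Phi_{\hat f(x),s}(q_x)-\bar e(x).
\]
Thus $e\le\bar e\le1$, and $\Delta_s(x)$ decreases to zero. From now on $\bar e$ denotes the envelope unless stated otherwise. The next proposition shows that no amount of calibration data lets a valid procedure use a smaller null probability.

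\begin{proposition}\label{prop:barrier}
For every procedure, all $n,m$ and every $P\in\cP$,
\[
\E_P\left[\frac{\sum_{j\in\cR}\bar e(X_{n+j})}{1\vee|\cR|}\right]\le\sup_{Q\in\cP}\FDR_Q .
\]
In particular, suppose that $\limsup_{n,m\to\infty}\sup_{Q\in\cP}\FDR_Q\le\alpha$. If $R(t)>0$ and $\cR$ differs from $\{j:U_{n+j}\le t\}$ in $o_P(m)$ elements, then $t\le t^*$.
\end{proposition}

\section{Surrogate Calibrated Selection}\label{sec:scs}
Section~\ref{sec:method} describes SCS for a given surrogate. Section~\ref{sec:theory} establishes its validity and limiting power, and Section~\ref{sec:rate} gives the optimal rate.

\subsection{Methodology}\label{sec:method}
A \emph{surrogate} is a bounded measurable function $\psi(x,\tilde y)$ with $\E[\psi(X,\tilde Y)\mid X]\ge\bar e(X)$. SCS takes as input a surrogate, a number $B\ge1\vee\sup|\psi-\alpha|$ and a tuning parameter $v\ge1$. It selects nothing if $n<5$.

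Let $N=\lfloor n/5\rfloor$ and $\eps=\sqrt{v/N}$. Form disjoint folds $I_0,I_1,I_2,I_3$ of the calibration data. The size of $I_2$ is drawn from $\mathrm{Poisson}(N)$, and the other folds have size $N$. If the draw exceeds $2N$, select nothing. Put
\[
Z_i=(\psi(X_i,\tilde Y_i)-\alpha)\I\{U_i\le1\},\quad
\hat W_l(t)=\frac1N\sum_{i\in I_l}Z_i\I\{U_i\le t\},\quad
\hat R_l(t)=\frac1N\sum_{i\in I_l}\I\{U_i\le t\}.
\]
\begin{enumerate}
\item \emph{Pilot.} Set $\tau_0=\sup\{t\in[0,1]:\hat W_0(t)\le0\}$ and $\rho=\hat R_0(\tau_0)$.
\item \emph{Search.} Draw $\zeta\sim\mathrm{Uniform}[-\eps,\eps]$ and set
\[
S(t)=\zeta+\hat W_1(\tau_0)+\hat W_2(t)-\hat W_2(\tau_0).
\]
If $S(\tau_0)<0$, increase $t$ from $\tau_0$ until $S(t)\ge0$ or $t=1$. Call the end point $\tau$ and put $\hat S=S(\tau)$. Otherwise, decrease $t$ from $\tau_0$ until $S(t-)\le0$ or $t=0$. Call the end point $\tau$ and put $\hat S=S(\tau-)$, where $S(0-)=S(0)$.
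\item \emph{Release.} Let $g=\max(\hat S,0)/\rho$ and $A=g+g^2+3(\hat R_1(\tau)/\rho-1)^2$. Set $\Pi=0$ if $\alpha\rho N<2B$, and otherwise
\[
\Pi=\exp\left(-\frac{2A}{\alpha}-\frac{4\eps^2}{(\alpha\rho)^2}\right)\prod_{i\in I_3}\left(1-\frac{2Z_i^2}{(\alpha\rho N)^2}\right).
\]
Output $\cR=\{j:U_{n+j}\le\tau\}$ with probability $\Pi$, and $\cR=\emptyset$ otherwise.
\end{enumerate}

\begin{remark}[Why the loss is a variance]
The search ends at a stopping time, so the estimation error at $\tau$ has mean zero. To first order, it affects neither the FDR nor the power. The release step pays for the second-order terms. The variable $\zeta$ keeps the expected overshoot of the search small, even when $\psi$ takes large values.
\end{remark}

\subsection{FDR Control and Optimality}\label{sec:theory}
For rates we require a regular crossing at $t^*$, which implies Assumption~\ref{as:feasible}.

\begin{assumption}\label{as:smooth}
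$0<R^*<R(1)$, and there are $a,b>0$ such that, uniformly in $t\in[0,1]$,
\[
W(t)=a\,\delta(t)+O(\delta(t)^2),\qquad T(t)-T^*=b\,\delta(t)+O(\delta(t)^2).
\]
\end{assumption}

\begin{theorem}\label{thm:scs}
Let $\bar e$ be any measurable function with $e\le\bar e\le1$, and let $\psi$ be a surrogate with bias $\gamma=\E[(\psi(X,\tilde Y)-\bar e(X))\I\{U\le1\}]$.
\begin{itemize}
\item[(1)] SCS has $\FDR\le\alpha$ for all $n$, $m$ and $v$.
\end{itemize}
Suppose in addition that $\E[Z_1^2\mid X_1]\le v$ almost surely.
\begin{itemize}
\item[(2)] Under Assumption~\ref{as:feasible}, $\Loss\to0$ along any sequence with $m\to\infty$ and $\gamma+(v+B)/n\to0$.
\item[(3)] Under Assumption~\ref{as:smooth}, there is a constant $C$, not depending on $\psi,B,v,n,m$, such that whenever $B\le n/C$,
\[
\Loss\le C(\gamma+v/n)+(1-p)^m .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Known weights]\label{rem:rcs}
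The function $\psi(x,\tilde y)=w_{\hat f(x)}(x)\I\{\tilde y\ne\hat f(x)\}$ is a surrogate for $\bar e=e$ with $\gamma=0$, and we may take $v=B^2$. Under the hypotheses of the RCS theorem, SCS therefore attains the oracle power and controls the FDR at every sample size.
\end{remark}

Surrogates can also be built from the model alone. Let $\Psi_k$ be the set of bounded functions $\psi(\tilde y)$ with $\int\psi q\ge e$ for all $(e,q)\in\cC_k$.

\begin{lemma}\label{lem:dual}
Every $\psi\in\Psi_k$ satisfies $\int\psi q\ge\bar e_k(q)$ for all $(e,q)\in\cC_k$. Moreover, there is a countable set $\Psi_k^\circ\subseteq\Psi_k$, containing the constant $1$, with the following property. For all $(e,q)\in\cC_k$ and $s\ge1$, some $\psi\in\Psi_k^\circ$ satisfies
\[
|\psi|\le6s,\qquad \int\psi q+\frac{\mathrm{Var}_q(\psi)}{4s}\le\Phi_{k,s}(q)+\frac1s .
\]
\end{lemma}

Hence a bounded measurable $\psi$ with $\psi(x,\cdot)\in\Psi_{\hat f(x)}$ for all $x$ is a surrogate under every $P\in\cP$, and SCS with such a $\psi$ is valid.

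Proposition~\ref{prop:barrier} shows that $t^*$ is the best limiting threshold, which is the notion of optimality in \citet{yu2026}. To compare with \emph{all} procedures we need two more conditions. The score must rank the units correctly, and there must be no gain from randomizing between distant thresholds; see \citet{nie2023} for such gains.

\begin{assumption}\label{as:rank}
In addition to Assumption~\ref{as:smooth}:
(1) on $\{U\le1\}$, both $e$ and $\bar e$ are nondecreasing functions of $U$, and $\bar e(X)\ne\alpha+a$ almost surely;
(2) with $\lambda=bR^*/a$, there is $\kappa>0$ such that
\[
T(t)-\lambda r(t)\le T^*-\lambda\alpha-\kappa\,\delta(t)^2,\qquad t\in[0,1].
\]
\end{assumption}

For example, let $U$ be uniform on $[0,1]$, $e=\bar e=U$ and $\alpha<1/2$. Then Assumption~\ref{as:rank} holds with $t^*=2\alpha$, $a=\alpha$, $b=1-2\alpha$ and $\kappa=1/2$.

\begin{theorem}\label{thm:main}
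For every contamination model there is a procedure, depending only on the sets $\cC_k$ and on $\hat f$, $U$ and $\alpha$, such that
\begin{itemize}
\item[(1)] $\FDR\le\alpha$ for all $n$, $m$ and $P\in\cP$;
\item[(2)] $\lim_{n,m\to\infty}\Power=T^*/p$ for every $P\in\cP$ satisfying Assumption~\ref{as:feasible}.
\end{itemize}
Conversely, if $P\in\cP$ satisfies Assumption~\ref{as:rank}, there is a constant $C$ such that every valid procedure has $\Power\le T^*/p+Cm^{-1/2}$ for all $n$ and $m$.
\end{theorem}

This settles when the weights can be removed at no asymptotic cost.

\begin{corollary}\label{cor:iff}
Suppose that each $\cC_k$ contains a pair with $e=0$ and a pair with $e=1$, and that some law in $\cP$ has $\Pp(\hat f(X)=k)>0$ for all $k\in\cA$. The following are equivalent.
\begin{itemize}
\item[(1)] $\bar e_k(q)=e$ for all $k\in\cA$ and $(e,q)\in\cC_k$.
\item[(2)] Some valid procedure attains the oracle power as $n,m\to\infty$ at every $P\in\cP$ that satisfies Assumption~\ref{as:feasible} with $e$ in place of $\bar e$.
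\end{itemize}
\end{corollary}

\subsection{The Optimal Rate}\label{sec:rate}
For $P\in\cP$, let $\Loss^*_{n,m}(P)$ be the infimum of $\Loss$ at $P$ over all valid procedures. Let $\|\Delta_s\|_\infty$ be the essential supremum of $\Delta_s(X)$ on $\{U\le1\}$.

\begin{theorem}\label{thm:rate}
Fix any contamination model and any $P\in\cP$.
\begin{itemize}
\item[(1)] Under Assumption~\ref{as:smooth}, there is a constant $C$ such that, for all $n\ge C$ and all $m$,
\[
\Loss^*_{n,m}(P)\le C\left(\|\Delta_{n/C}\|_\infty+1/n\right)+(1-p)^m .
\]
\item[(2)] Under Assumption~\ref{as:rank}, for every $\theta>0$ there is a constant $C$ with the following property. If $h_n\to0$, $mh_n^2\to\infty$, and
\[
\Pp\left(\Delta_{Cn}(X)>h_n,\ U\le t^*\right)\ge\theta
\]
for all large $n$, where $h_n>0$, then $\Loss^*_{n,m}(P)\ge h_n/C$ for all large $n$.
\end{itemize}
In particular, let Assumption~\ref{as:rank} hold, and suppose that $\Delta_s(x)\asymp h(s)$ uniformly on $\{U\le1\}$, where $h$ is decreasing and $h(2s)\asymp h(s)\gtrsim1/s$. Then $\Loss^*_{n,m}(P)\asymp h(n)$ as $n\to\infty$ with $mh(n)^2\to\infty$.
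\end{theorem}

The procedure in part (1) is SCS. It is valid on all of $\cP$, but its surrogate is tuned to $P$. In Section~\ref{sec:additive}, a surrogate that does not depend on $P$ attains the optimal rate.

\section{Specializations}\label{sec:special}
\subsection{When the Oracle Power Can Be Recovered}

\begin{proposition}\label{prop:ident}
\begin{itemize}
\item[(1)] In Task 1 with a known transition matrix $\mathbf T=(\Pp(\tilde Y=l\mid Y=k))_{k,l}$, condition (1) of Corollary~\ref{cor:iff} holds if and only if the $k$th unit vector lies in the column space of $\mathbf T$ for every $k\in\cA$.
\item[(2)] In Task 2, let $\tilde Y=Y+V$, where $V$ is independent of $(X,Y)$ and has a known density. The condition holds if and only if the characteristic function $\varphi$ of $V$ vanishes on no open interval.
\end{itemize}
\end{proposition}

Thus $\mathbf T$ need not be invertible, and uniform errors are allowed although their characteristic function has zeros. Identifiability alone is not enough. If the null in part (2) is changed to $Y<c$, the condition fails for every error density, because the noisy laws of $Y\equiv c-1/j$ converge in $L^1$ to that of $Y\equiv c$.

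\begin{remark}[Unknown instance-dependent flips]
Suppose that a binary label is flipped with a probability in $[\epsilon_-,\epsilon_+]$ that may depend on $(X,Y)$, where $\epsilon_-+\epsilon_+<1$. Let $\tilde e(x)=\Pp(\tilde Y\ne\hat f(X)\mid X=x)$. The model is the closed convex set
\[
e(1-\epsilon_+)+(1-e)\epsilon_-\le\tilde e\le e(1-\epsilon_-)+(1-e)\epsilon_+,\qquad 0\le e\le1,
\]
so that $\bar e=\min\{1,(\tilde e-\epsilon_-)/(1-\epsilon_--\epsilon_+)\}$. The same affine correction appears in the FDR bound of \citet{leclerc2026}. Proposition~\ref{prop:barrier} shows that, apart from the truncation at one, it cannot be improved in this model. Theorem~\ref{thm:main} attains the resulting power.
\end{remark}

\subsection{Selection under Additive Response Noise}\label{sec:additive}
Consider the model of Proposition~\ref{prop:ident}(2). We call $V$ \emph{ordinary smooth of order $\beta\ge1$} if $\E|V|<\infty$, $|\varphi(\omega)|\asymp(1+|\omega|)^{-\beta}$ on $\mathbb R$, and its density $f_V$ is bounded and has integrable derivatives of all orders outside some interval $[-L,L]$. Laplace noise has order $2$, and gamma noise with shape $\beta\ge1$ has order $\beta$.

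\begin{corollary}\label{cor:additive}
Let $P$ satisfy Assumption~\ref{as:rank}, and let $Y$ given $X=x$ have a uniformly bounded density $f(y\mid x)$ that is positive and continuous in $y$. Consider either of the following cases.
\begin{itemize}
\item[(1)] $V$ is ordinary smooth of order $\beta$, and $h_n=n^{-1/(2\beta)}$.
\item[(2)] $V\sim N(0,\sigma^2)$, there is $\sigma_0>0$ with $\inf_yf(y\mid x)e^{(y-c)^2/(2\sigma_0^2)}>0$ for almost all $x$, and $h_n=(\log n)^{-1/2}$.
\end{itemize}
Then $\bar e=e$, and $\Loss^*_{n,m}(P)\asymp h_n$ as $n\to\infty$ with $mh_n^2\to\infty$. SCS attains this rate with the explicit surrogate \eqref{eq:psi}, and none of its inputs depends on $P$.
\end{corollary}

The hypotheses hold, for instance, if $\alpha<1/2$, $X=U$ is uniform, and $Y-c+\log\frac U{1-U}$ is standard logistic and independent of $U$. In case (1), the surrogate with cutoff $\Omega$ has $\gamma\lesssim1/\Omega$ and $v\lesssim\Omega^{2\beta-1}$. Balancing $\gamma$ against $\sqrt{v/n}$, as a confidence bound does, would give only $n^{-1/(2\beta+1)}$.

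\section{Discussion}
Under any convex contamination model, the function $\Phi_{k,s}$ in \eqref{eq:Phi} describes both the power that valid selection can attain and, at regular distributions, the speed at which it can be attained. Our results concern SCS, and we make no finite-sample claim for RCS itself.

SCS uses sample splitting and randomization, and we have neither optimized its constants nor tested it numerically. The procedure in Theorem~\ref{thm:main} searches a countable family and is not designed for fast computation. Two questions remain open. One is to determine in which models the rate of Theorem~\ref{thm:rate} is attainable without tuning to $P$. The other is the optimal loss for small test samples.

\appendix

\section{Further Discussions with Related Work}\label{app:related}
The closest work is \citet{yu2026}, from which we take the two tasks, the power criterion and Assumption~\ref{as:feasible}. \citet{leclerc2026} bound the clean FDR of uncorrected conformal selection under symmetric, instance-dependent binary flips. \citet{lu2026} select with proxy labels and bound the FDR inflation in terms of the mislabeling rate. We are not aware of earlier matching upper and lower bounds on power for general contamination models. For prediction sets under label noise, see \citet{einbinder2024} and \citet{sesia2025}. With clean labels, \citet{angelopoulos2026} controls the risk of selective classification through algorithmic stability.

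Several of our tools are adapted from other areas.
\begin{itemize}
\item Unbiased surrogates for noisy labels appear in \citet{natarajan2013}.
\item Worst-case bounds under contamination go back to \citet{horowitz1995}. The role of semicontinuity in one-sided inference is due to \citet{donoho1988}; see \citet{brennan2020} for conservative estimates of latent tail probabilities.
\item \citet{ji2023} learn dual variables on a separate fold and obtain validity from weak duality, as we do in Theorem~\ref{thm:main}.
\item Hellinger moduli characterize the rates for estimating linear functionals \citep{donoho1991}. Lemma~\ref{lem:dual} is a one-sided form of the dualities of \citet{juditsky2009} and \citet{polyanskiy2019}.
\item Our lower bound uses a change-of-expectation inequality of the kind studied by \citet{derumigny2023}. Averaging an overshoot over the level is an idea of \citet{lorden1970}.
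\item The perturbations for additive noise follow classical deconvolution arguments \citep{fan1991}, and the surrogate is built from Beurling's majorant \citep{vaaler1985}.
\end{itemize}

\section{Technical Proofs}\label{app:proofs}
Constants $C$ may change from line to line. They do not depend on $n$, $m$ or the procedure.

\subsection{Proof of Proposition~\ref{prop:barrier}}
Let $\overline\cC_k$ be the closure of $\cC_k$ in the separable space $\mathbb R\times L^1$, and fix a dense sequence in $\cC_k$. The supremum in \eqref{eq:Phi} may be taken over this sequence, so $\bar e$ and $\Delta_s$ are measurable. Since $H^2\le\|q'-q\|_1\le2H$, the densities of near-maximizers in \eqref{eq:Phi} converge to $q$ as $s\to\infty$. Therefore
\begin{equation}\label{eq:closure}
\bar e_k(q)=\max\{e':(e',q)\in\overline\cC_k\}.
\end{equation}

Let $Q'$ have the same feature law as $P$, and conditional pairs $(e'(x),q'_x)\in\overline\cC_{\hat f(x)}$. Replace each pair by the first member of the dense sequence that is within $\eta$ in both coordinates. This gives a law in $\cP$, and by \eqref{eq:fdr} it changes the FDR by at most $(n+1)\eta$. Hence
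\begin{equation}\label{eq:extend}
\FDR_{Q'}\le\sup_{Q\in\cP}\FDR_Q .
\end{equation}
The approximating laws use countably many pairs, so in a channel model they are realized by laws of $(X,Y)$ passed through the channel.

The first claim follows from \eqref{eq:extend} with the pairs $(\bar e(x),q_x)$, which leave the law of the observed data unchanged. For the second claim, the ratio inside the expectation tends to $r(t)$ in probability. Thus $r(t)\le\alpha$, so $W(t)\le0$ and $t\le t^*$. \qed

\subsection{Proof of Theorem~\ref{thm:scs}}
We may assume $n\ge5$. We analyze the version of SCS in which $I_2$ is drawn from an unlimited i.i.d.\ supply. The actual procedure differs only by selecting nothing when $|I_2|>2N$. This cannot increase the FDR, and it has probability at most $1/N\le\eps^2$ by Chebyshev's inequality.

The pair $(\tau,\Pi)$ is independent of the test sample. Conditioning on the selected set, as in \citet{storey2003}, and on the set of targets, respectively, gives
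\begin{equation}\label{eq:pop}
\FDR\le\E[\Pi\,r(\tau)],\qquad \Power=\frac{\E[\Pi\,T(\tau)]}p\{1-(1-p)^m\}.
\end{equation}

Let $W_\psi(t)=\E[Z_1\I\{U_1\le t\}]$ and $v_0=\E Z_1^2$. Then $W_\psi$ is continuous and $W\le W_\psi\le W+\gamma$. Put $M=W_\psi(\tau)-\hat S$.

Given the data in $I_0$, the variable $W_\psi(\tau_0)-S(\tau_0)$ is centered, with variance at most $\eps^2/3+v_0/N$. Now condition also on $I_1$ and $\zeta$, which fixes the direction of the search. The points of $I_2$ form a Poisson process. So $W_\psi(t)-S(t)$ for increasing $t$, and $W_\psi(t)-S(t-)$ for decreasing $t$, are right-continuous in the direction of the search and have centered independent increments. Their total variance is at most $v_0/N$. Optional stopping yields
\begin{equation}\label{eq:stop}
\E[M\mid I_0]=0,\qquad \E[M^2\mid I_0]\le\eps^2/3+2v_0/N .
\end{equation}

\paragraph{Part (1).}
We use an elementary inequality:
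\begin{equation}\label{eq:elem}
x\le1,\quad d\le1,\quad x(1-d)\le z\quad\Longrightarrow\quad x\le z+z^2/2+3d^2/2 .
\end{equation}
If $d\ge0$, then $x\le z+xd\le z+(z+xd)d\le z+zd+d^2$. If $d<0$, then $x\le z/(1-d)\le z+|zd|$. In both cases, $|zd|\le(z^2+d^2)/2$ gives \eqref{eq:elem}.

Condition on $I_0$, and assume $\alpha\rho N\ge2B$, since otherwise $\Pi=0$. Let $u=M/\rho$ and $D=\sup_t|\hat R_1(t)-R(t)|$. We have $(r(\tau)-\alpha)R(\tau)=W(\tau)\le M+\hat S$. Apply \eqref{eq:elem} with $x=r(\tau)-\alpha$, $d=1-R(\tau)/\rho$ and $z=u+g$. Since $z^2/2\le u^2/\alpha+g^2$ and $d^2\le2(\hat R_1(\tau)/\rho-1)^2+2D^2/\rho^2$, we get
\[
r(\tau)\le\Theta+A,\qquad \Theta:=\alpha+u+\frac{u^2}\alpha+\frac{3D^2}{\rho^2}\ge\frac{3\alpha}4 .
\]
Hence $r(\tau)\le\Theta e^{2A/\alpha}$. The inequality $\Pp(D>x)\le2e^{-2Nx^2}$ of \citet{massart1990} gives $\E D^2\le1/N\le\eps^2$. Together with \eqref{eq:stop}, this shows that
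\[
\E[\Theta\mid I_0]\le\alpha\left(1+\frac{4\eps^2+2v_0/N}{(\alpha\rho)^2}\right).
\]
Given $I_0$, the product over $I_3$ is independent of $\Theta$. Its factors lie in $[0,1]$, and its mean is
\[
\left(1-\frac{2v_0}{(\alpha\rho N)^2}\right)^N\le\exp\left(-\frac{2v_0/N}{(\alpha\rho)^2}\right).
\]
As $(1+x)e^{-x}\le1$, we obtain $\E[\Pi\,r(\tau)\mid I_0]\le\alpha$.

\paragraph{Part (2).}
Define
\[
\xi=\eps+\gamma+2\sum_{l=0}^2\sup_t|\hat W_l(t)-W_\psi(t)|+\sum_{l=0}^1\sup_t|\hat R_l(t)-R(t)| .
\]
This variable does not depend on $\zeta$. It bounds $|\hat W_0-W|$, $|S-W|$, $|\hat R_0-R|$ and $|\hat R_1-R|$ uniformly. Doob's inequality, preceded by symmetrization for $l=0,1$, gives $\E\sup_t|\hat W_l-W_\psi|^2\le16v_0/N$. Since $v_0\le v$,
\begin{equation}\label{eq:xi}
\E\xi^2\le C(\gamma^2+\eps^2),\qquad \E\Big[N^{-2}\sum_{i\in I_3}Z_i^2\Big]\le\eps^2 .
\end{equation}

Fix $\eta>0$, and choose $t_-$ with $W(t_-)<0$ and $\delta(t_-)\ge-\eta$. By compactness, $W$ is bounded below by a positive number on the possibly empty set $\{t:\delta(t)\ge\eta\}$. So for small $\xi$, both $\tau_0$ and $\tau$ are at least $t_-$ and satisfy $\delta\le\eta$. It follows that $\delta(\tau_0)$ and $\delta(\tau)$ tend to zero in probability. Consequently $\rho\to R^*$, $\hat R_1(\tau)\to R^*$ and $T(\tau)\to T^*$. Also $\hat S\le W(\tau)+\xi\le|\delta(\tau)|+\xi$. With \eqref{eq:xi} and $B/n\to0$, this gives $\Pi\to1$ in probability. Now \eqref{eq:pop} proves the claim.

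\paragraph{Part (3).}
We may assume $\gamma\le1$. We first localize the search. By Assumption~\ref{as:smooth}, the definition of $t^*$ and compactness, there is $c_0>0$ such that $W(t)\ge c_0\delta(t)$ when $\delta(t)\ge0$, and $W(t)\le c_0\delta(t)$ when $-c_0\le\delta(t)\le0$.

Let $\xi_0>0$ be a small constant. If $\xi\le\xi_0$, choose $t_\pm\in(0,1)$ with $\delta(t_\pm)=\pm2\xi/c_0$. Then $\hat W_0$ and $S$ are positive on $[t_+,1]$, while $\hat W_0(t_-)<0$ and $S(t_--)<0$. So the search starts and stays in $[t_-,t_+]$, and $\rho\ge R^*/2$ if $\xi_0$ is small enough. Since $|\delta|\le1$, we conclude that, whatever the value of $\xi$,
\begin{equation}\label{eq:local}
|\delta(t)|\le C_1\xi\quad\text{for every $t$ visited by the search},
\end{equation}
where $C_1=\max(2/c_0,1/\xi_0)$.

Next we bound the overshoot. If $\xi\le\xi_0$, the search almost surely ends with a sign change at $U_i$ for some $i\in I_2$, and then $|\hat S|\le|Z_i|/N$. Let $S^{(i)}$ and $\xi^{(i)}$ be computed with point $i$ deleted. If the search ends at $U_i$, then $|S^{(i)}(U_i)|\le|Z_i|/N$. The search without point $i$ also reaches $U_i$, so $|\delta(U_i)|\le C_1\xi^{(i)}$ by \eqref{eq:local}. Given the data, the event $|S^{(i)}(U_i)|\le|Z_i|/N$ has probability at most $|Z_i|/(N\eps)$ over $\zeta$. Therefore
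\[
\E[|\hat S|\,\I\{\xi\le\xi_0\}]\le\E\sum_{i\in I_2:\,U_i\le1}\frac{Z_i^2}{N^2\eps}\,\I\{|\delta(U_i)|\le C_1\xi^{(i)}\}.
\]
By the Mecke formula \citep[Chapter~4]{last2017}, this expectation is $N$ times the expected summand for a fresh independent point, with $\xi$ in place of $\xi^{(i)}$. Moreover, $\E[Z_1^2\I\{U_1\le1,\,|\delta(U_1)|\le x\}]\le2vx$ for all $x\ge0$. So the right side is at most $2C_1\eps\,\E\xi\le2C_1\E\xi^2$. If $\xi>\xi_0$, then $|\hat S|\le1+\xi\le C\xi^2$. Thus
\begin{equation}\label{eq:over}
\E|\hat S|\le C\,\E\xi^2 .
\end{equation}

Take the constant in the theorem large enough that $B\le\alpha R^*N/4$. On $\{\xi\le\xi_0\}$ we then have $\alpha\rho N\ge2B$, $|\hat S|\le C$ and $|\hat R_1(\tau)-\rho|\le C\xi$. Hence
\[
1-\Pi\le C\Big(|\hat S|+\xi^2+N^{-2}\sum_{i\in I_3}Z_i^2\Big),
\]
and this bound is trivial on $\{\xi>\xi_0\}$. Finally, Assumption~\ref{as:smooth} and \eqref{eq:local} give
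\[
T^*-T(\tau)\le-\frac baW(\tau)+C\xi^2\le\frac ba(\gamma-M-\hat S)+C\xi^2 .
\]
Take expectations, and use $\E M=0$, \eqref{eq:xi} and \eqref{eq:over}. We find $T^*-\E[\Pi\,T(\tau)]\le C(\gamma+\eps^2)$, and \eqref{eq:pop} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
The inequality defining $\Psi_k$ extends to $\overline\cC_k$, so the first claim follows from \eqref{eq:closure}.

Fix $(e,q)\in\cC_k$ and $s\ge1$. For $\|\phi\|_\infty\le2s$ and $(e',q')\in\cC_k$, put
\[
\mathcal L(\phi;e',q')=e'-\int\phi\,(q'-q)+\frac1{4s}\int\phi^2q .
\]
This function is affine and continuous in $(e',q')$. It is convex and weak-$*$ lower semicontinuous in $\phi$, because $\int\phi^2q=\sup_{\chi\in L^\infty}\int(2\chi\phi-\chi^2)q$. The ball $\|\phi\|_\infty\le2s$ is weak-$*$ compact and $\cC_k$ is convex. Under these conditions, the minimax theorem of \citet{sion1958} gives $\min_\phi\sup_{\cC_k}\mathcal L=\sup_{\cC_k}\min_\phi\mathcal L$.

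The choice $\phi=2s(q'-q)/(q'+q)$, with $0/0=0$, shows that
\[
\min_\phi\mathcal L\le e'-s\int\frac{(q'-q)^2}{q'+q}\le e'-sH^2(q',q).
\]
Hence there is $\phi$ such that $a_0:=\sup_{\cC_k}\{e'-\int\phi(q'-q)\}$ satisfies $a_0+\int\phi^2q/(4s)\le\Phi_{k,s}(q)$. Note that $0\le e\le a_0\le1$. The function $\psi=\phi-\int\phi q+a_0$ lies in $\Psi_k$ and satisfies
\[
|\psi|\le4s+1,\qquad \int\psi q+\mathrm{Var}_q(\psi)/(4s)\le\Phi_{k,s}(q).
\]

It remains to pass to a countable family. Take an $L^1$-dense sequence of densities $q_l$. For each $l$ and each integer $j$, choose a countable subset of $\{\psi\in\Psi_k:|\psi|\le j\}$ whose moment pairs $(\int\psi q_l,\int\psi^2q_l)$ are dense among those of the whole set. Let $\Psi_k^\circ$ consist of all these functions and the constant $1$. For fixed $j$, the moment pairs are uniformly Lipschitz in the density. So the first two moments of the above $\psi$ under $q$ can be approximated arbitrarily well by members of $\Psi_k^\circ$ bounded by $\lceil4s+1\rceil\le6s$. \qed

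\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Construction.}
Fix a countable algebra that generates the $\sigma$-field of the feature space and contains the sets $\{\hat f=k\}$. Consider the finite partitions from this algebra that refine these sets, and assign a member of $\Psi_k^\circ$ to each cell inside $\{\hat f=k\}$. This produces countably many functions $\psi_1\equiv1,\psi_2,\dots$, each a surrogate under every law in $\cP$.

For every $P\in\cP$, their biases have infimum zero. Indeed, by Lemma~\ref{lem:dual} we can assign to each $x$ the first $\psi\in\Psi^\circ_{\hat f(x)}$ with $\int\psi q_x\le\bar e(x)+\eta$. Replacing all but finitely many of the assigned functions by $1$ adds at most $\eta$ to the bias, if enough are kept. The resulting finite partition can then be approximated from the algebra at a further cost $\eta$.

Select nothing if $n<10$. Otherwise, let $B_j=1+\sup|\psi_j|$, and let $J_n\ge1$ be the largest integer with $\sum_{j\le J_n}B_j^2\le4\sqrt n$. Choose $j\le J_n$ to minimize the average of $\psi_j(X_i,\tilde Y_i)\I\{U_i\le1\}$ over the first $\lfloor n/2\rfloor$ points. Run SCS on the remaining points with $\psi_j$, $B=B_j$ and $v=4\sqrt n$.

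Theorem~\ref{thm:scs}(1), applied conditionally, proves part (1). The largest error of the $J_n$ averages has second moment at most $4\sqrt n/\lfloor n/2\rfloor\to0$, and $J_n\to\infty$. So the bias of the chosen surrogate tends to zero in probability. Theorem~\ref{thm:scs}(2), applied along almost surely convergent subsequences, and bounded convergence prove part (2).

\paragraph{Converse.}
For an arbitrary procedure, put
\[
G=\frac1m\sum_{j\in\cR}(1-e(X_{n+j})),\qquad F=\frac{\sum_{j\in\cR}\bar e(X_{n+j})}{1\vee|\cR|}.
\]
The number of true selections has mean $m\E G$, and it is at most the number $m_1$ of targets. Replacing $1\vee m_1$ by $mp$ in the definition of power changes the ratio by at most $|1-m_1/(mp)|$. Hence
\begin{equation}\label{eq:powerG}
\Power\le\E G/p+(mp)^{-1/2}.
\end{equation}
Let $\hat t$ be the smallest threshold with $R(\hat t)=\min\{|\cR|/m,R(1)\}$, and let $\Upsilon=\delta(\hat t)^2+(F-\alpha)^2$. A valid procedure has $\E F\le\alpha$ by Proposition~\ref{prop:barrier}, so the converse follows from the next lemma.

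\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{as:rank}, there are $c_1,C>0$ such that every procedure satisfies
\[
p\,\Loss\ge\lambda(\alpha-\E F)+c_1\E\Upsilon-Cm^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $D_m=\sup_t|m^{-1}\sum_j\I\{U_{n+j}\le t\}-R(t)|$. Then $\E D_m\le m^{-1/2}$ and $R(\hat t)\le|\cR|/m\le R(\hat t)+D_m$. For a nondecreasing function $\chi:[0,1]\to[0,1]$,
\begin{align*}
\frac1m\sum_{j\in\cR}\chi(U_{n+j})
&\ge\chi(\hat t)\frac{|\cR|}m-\frac1m\sum_{j:\,U_{n+j}\le\hat t}\{\chi(\hat t)-\chi(U_{n+j})\}\\
&\ge\int_{[0,\hat t]}\chi\,dR-D_m .
\end{align*}
The second step holds because $u\mapsto\{\chi(\hat t)-\chi(u)\}\I\{u\le\hat t\}$ is nonincreasing with values in $[0,1]$. Applying this bound to $e$ and to $\bar e$ gives
\[
G\le T(\hat t)+2D_m,\qquad R(\hat t)F\ge R(\hat t)r(\hat t)-2D_m .
\]

Let $s_0=\kappa(R^*)^2/2$. Assumption~\ref{as:rank}(2) at $t=0$ says that $T^*-\lambda\alpha\ge2s_0$. If $R(\hat t)\le s_0$, it follows that
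\[
G-\lambda F\le s_0+2D_m\le T^*-\lambda\alpha-s_0+2D_m .
\]
If $R(\hat t)>s_0$, then $\Xi:=F-r(\hat t)+2D_m/s_0\ge0$, and Assumption~\ref{as:rank}(2) gives
\[
G-\lambda F\le T^*-\lambda\alpha-\kappa\delta(\hat t)^2-\lambda\Xi+CD_m .
\]
In this case $|r(\hat t)-\alpha|=|W(\hat t)|/R(\hat t)\le|\delta(\hat t)|/s_0$ and $|F-r(\hat t)|\le1$. Therefore $(F-\alpha)^2\le C(\delta(\hat t)^2+\Xi+D_m)$.

Since $\Upsilon\le2$, both cases give $G-\lambda F\le T^*-\lambda\alpha-c_1\Upsilon+CD_m$. Take expectations and use \eqref{eq:powerG}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iff}}
Theorem~\ref{thm:main} shows that (1) implies (2). Suppose that (1) fails, so that $\eta:=\bar e_k(q_1)-e_1>0$ for some $k\in\cA$ and $(e_1,q_1)\in\cC_k$. Take a feature law as in the statement, and put
\[
p_k=\Pp(\hat f(X)=k\mid U\le1),\qquad \theta=\min(\alpha,1-\alpha)/2,\qquad \alpha'=\alpha-\theta\eta p_k/2 .
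\]
Since $\theta\le\alpha'\le1-\theta$, there is $(e_2,q_2)\in\cC_k$ with $\theta e_1+(1-\theta)e_2=\alpha'$. Define $P$ by using the pair $\theta(e_1,q_1)+(1-\theta)(e_2,q_2)$ on $\{\hat f=k\}$, and any pair with $e=\alpha'$ on each other class.

Then $e\equiv\alpha'<\alpha$. So Assumption~\ref{as:feasible} holds for $e$, and the oracle power is $(1-\alpha')R(1)/p$. By \eqref{eq:powerG}, a procedure attaining this power selects all but $o_P(m)$ of the units with $U\le1$. However, \eqref{eq:closure} and the convexity of $\overline\cC_k$ give $r(1)\ge\alpha'+\theta\eta p_k>\alpha$ for the envelope. Thus $t^*<1$, and the procedure is not valid by Proposition~\ref{prop:barrier}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
\paragraph{Part (1).}
Let $C_2$ be the constant of Theorem~\ref{thm:scs}(3), and let $n\ge7C_2$. Put $s=n/(7C_2)$ and $h=\|\Delta_s\|_\infty+1/s\le2$. Let $\psi(x,\cdot)$ be the first member of $\Psi^\circ_{\hat f(x)}$ that satisfies Lemma~\ref{lem:dual} for $q_x$, and let it be $1$ on the $P$-null set where $(e(x),q_x)\notin\cC_{\hat f(x)}$. Run SCS with $B=7s$ and $v=13sh$.

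This procedure is valid, since Theorem~\ref{thm:scs}(1) holds for every $v$. Under $P$, we have $\gamma\le h$ and $\E[Z_1^2\mid X_1]\le4sh+9\le v$. Theorem~\ref{thm:scs}(3) gives $\Loss\le Ch+(1-p)^m$. The claim follows because $\Delta_s$ is nonincreasing in $s$.

\paragraph{Part (2).}
Let $C_3\ge1$ be a constant to be chosen. Write $h=h_n$ and
\[
\mathcal G_n=\{x:\Delta_{C_3n}(x)>h,\ U(x)\le t^*\},
\]
and suppose that $\Pp(X\in\mathcal G_n)\ge\theta$ for large $n$.

For $x\in\mathcal G_n$, take the first pair $(e',q')$ of the dense sequence with $e'-C_3nH^2(q',q_x)>\bar e(x)+h$. Mix it with $(\bar e(x),q_x)$, giving $(e',q')$ the weight $h/(e'-\bar e(x))\in(0,1)$. The mixture lies in $\overline\cC_{\hat f(x)}$ and has null probability $\bar e(x)+h$. By the convexity of $H^2$, its squared Hellinger distance from $q_x$ is at most $h/(C_3n)$. For $x\notin\mathcal G_n$, use $(\bar e(x),q_x)$. Together with the feature law of $P$, these pairs define a law $Q$.

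Let $p_P$ and $p_Q$ be densities of all inputs to the procedure under $P$ and $Q$. Subadditivity over the $n$ calibration points gives $H^2(p_P,p_Q)\le h/C_3$. For a valid procedure, put
\[
\nu=\frac{\#\{j\in\cR:X_{n+j}\in\mathcal G_n\}}{1\vee|\cR|},\qquad \phi=F+h\nu-\alpha\in[-1,1].
\]
By \eqref{eq:extend}, $\E_Q\phi\le0$. The identity $p_Q-p_P=(\sqrt{p_Q}-\sqrt{p_P})^2+2\sqrt{p_P}(\sqrt{p_Q}-\sqrt{p_P})$ and the Cauchy--Schwarz inequality give
\[
\E_P\phi\le\frac h{C_3}+2\sqrt{\frac h{C_3}\E_P\phi^2}
\le\frac{c_1}{2\lambda}(\E_P\Upsilon+h^2)+\Big(1+\frac{4\lambda}{c_1}\Big)\frac h{C_3},
\]
where we used $\phi^2\le2\Upsilon+2h^2$. Since $\alpha-\E F=h\E\nu-\E\phi$ under $P$, Lemma~\ref{lem:reduce} yields
\begin{equation}\label{eq:lower}
p\,\Loss\ge\lambda h\,\E\nu+\frac{c_1}2\E\Upsilon-C_4\Big(\frac h{C_3}+h^2+m^{-1/2}\Big),
\end{equation}
with $C_4$ not depending on $C_3$. Choose $C_3\ge\max\{1,2C_4/(\lambda\theta),4/(\lambda\theta)\}$.

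Suppose that, along a subsequence, there are valid procedures with $\Loss<h/C_3$. By \eqref{eq:lower}, $\E\Upsilon\to0$. So $|\cR|/m\to R^*$ and $F\to\alpha$ in probability. Let $\cR^*=\{j:U_{n+j}\le t^*\}$. By Assumptions~\ref{as:smooth} and~\ref{as:rank}(1), almost surely $\bar e<\alpha+a$ on $\{U\le t^*\}$ and $\bar e>\alpha+a$ on $\{t^*<U\le1\}$. Hence
\[
\frac1m\sum_{j\in\cR\triangle\cR^*}|\bar e(X_{n+j})-\alpha-a|
=\frac{|\cR|}m(F-\alpha-a)-\frac1m\sum_{j\in\cR^*}(\bar e(X_{n+j})-\alpha-a).
\]
Both terms on the right tend to $-aR^*$, so the left side tends to zero. As $\Pp(|\bar e(X)-\alpha-a|\le\eta,\,U\le1)\to0$ when $\eta\downarrow0$, we get $|\cR\triangle\cR^*|=o_P(m)$. Therefore $\nu\ge\theta-o_P(1)$. Now \eqref{eq:lower} gives $\liminf\Loss/h\ge\lambda\theta/2>1/C_3$, a contradiction. This proves part (2) with $C=C_3$.

The final assertion follows from the two parts, taking $h_n$ to be a small multiple of $h(n)$. \qed

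\subsection{Proof of Proposition~\ref{prop:ident}}
(1) Here $\cC_k=\{(1-\mu_k,\mu\mathbf T)\}$, where $\mu$ ranges over probability row vectors. If $\mathbf T\phi$ is the $k$th unit vector, then $e=1-q\phi$ on $\overline\cC_k$, so $\bar e_k(q)=e$. If there is no such $\phi$, some row vector $z$ has $z\mathbf T=0$ and $z_k\ne0$. Since $z\mathbf 1=z\mathbf T\mathbf 1=0$, adding a small multiple of $z$ to the uniform distribution changes $e$ without changing $q$.

(2) Suppose that $\{\varphi\ne0\}$ is dense, and that $\mu_j*f_V\to\mu*f_V$ in $L^1$ for laws $\mu_j,\mu$ of $Y$. The laws $\mu_j$ are tight, because $\Pp(|Y|>2x)\Pp(|V|\le x)\le\Pp(|Y+V|>x)$. Every weak limit point has the same characteristic function as $\mu$ on a dense set, and so equals $\mu$. The portmanteau theorem gives $\limsup_j\mu_j((-\infty,c])\le\mu((-\infty,c])$. By \eqref{eq:closure}, the condition holds.

If $\varphi$ vanishes on an open interval $I$, it also vanishes on $-I$, and $0\notin I$. Choose a nonzero real Schwartz function $w$ whose Fourier transform is supported in $I\cup(-I)$. Then $w*f_V=0$ and $\int w=0$. After a translation, $\int_{-\infty}^cw\ne0$. The normalized positive and negative parts of $w$ have the same noisy law and different null probabilities. \qed

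\subsection{Proof of Corollary~\ref{cor:additive}}
Proposition~\ref{prop:ident} gives $\bar e=e$. By translation we take $c=0$.

\paragraph{Upper bound.}
By \citet[Lemma~5 and Theorem~6]{vaaler1985}, there is a continuous function $J:[0,1]\to[0,1]$, equal to $\pi t(1-t)\cot(\pi t)+t$ on $(0,1)$, such that for all real $x$,
\[
\left|2\int_0^1J(t)\frac{\sin2\pi xt}{\pi t}\,dt-\operatorname{sgn}x\right|\le\Big(\frac{\sin\pi x}{\pi x}\Big)^2=2\int_0^1(1-t)\cos(2\pi xt)\,dt .
\]
For $\Omega\ge1$ and $0<\omega\le\Omega$, let
\[
a_\Omega(\omega)=\frac{1-\omega/\Omega}\Omega-\mathrm i\,\frac{J(\omega/\Omega)}{\pi\omega},\qquad
g_\Omega(y)=\frac12+\int_0^\Omega\operatorname{Re}\{a_\Omega(\omega)e^{-\mathrm i\omega y}\}\,d\omega .
\]
Then $|a_\Omega(\omega)|\le1/\omega$. Taking $x=-\Omega y/(2\pi)$ shows that $g_\Omega(y)-\I\{y\le0\}$ lies in $[0,1]$ for every $y$ and has integral at most $2\pi/\Omega$. Define
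\begin{equation}\label{eq:psi}
\psi(z)=g_\Omega(z)+\operatorname{Re}\int_0^\Omega a_\Omega(\omega)e^{-\mathrm i\omega z}\Big(\frac1{\varphi(-\omega)}-1\Big)\,d\omega .
\end{equation}
Since $\E|V|<\infty$, we have $|1/\varphi(\omega)-1|=O(|\omega|)$ near zero, and Fubini's theorem gives $\E\psi(y+V)=g_\Omega(y)$ for all $y$. So $\psi$ is a surrogate under every law of $(X,Y)$, and $\gamma\le2\pi\sup f/\Omega$ under $P$. The triangle inequality and Plancherel's theorem give
\[
\|\psi-g_\Omega\|_\infty\le\int_0^\Omega\frac{|1/\varphi-1|}\omega\,d\omega,\qquad
\|\psi-g_\Omega\|_2^2\le2\pi\int_0^\Omega\frac{|1/\varphi-1|^2}{\omega^2}\,d\omega .
\]
As $q_x\le\sup f_V$, we may take $v=8+2\|\psi-g_\Omega\|_2^2\sup f_V$ and $B=2+\|\psi-g_\Omega\|_\infty$.

In case (1), $B\lesssim\Omega^\beta$ and $v\lesssim\Omega^{2\beta-1}$; take $\Omega=n^{1/(2\beta)}$. In case (2), take $\Omega=1\vee(\sqrt{\log n}/(2\sigma))$, so that $B+v\lesssim\sqrt n$. In both cases Theorem~\ref{thm:scs}(3) gives $\Loss\lesssim h_n$.

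\paragraph{Lower bound in case (1).}
Fix an integer $l\ge2\beta$ and a smooth function $\chi$, supported in $[-1,1]$, with $|\chi^{(l)}|\le1$ and $\chi^{(l-1)}(0)>0$. For $\Omega\ge1$, let $w(y)=\chi^{(l)}(\Omega y)$. Then $\int w=0$ and $\int_{-\infty}^0w=\chi^{(l-1)}(0)/\Omega$. Plancherel's theorem and $l$ integrations by parts give, respectively,
\[
\|w*f_V\|_2^2\le C\Omega^{-2\beta-1},\qquad \int_{|z|>L+1}|w*f_V|\le C\Omega^{-l-1}.
\]
For small $a_0>0$, there is a subset of $\{U\le t^*\}$ of positive probability on which $f(\cdot\mid x)\ge a_0$ on $[-1,1]$ and $q_x\ge a_0$ on $[-L-1,L+1]$. For $x$ in this set, $f(\cdot\mid x)+a_0w$ is a density. Let $q'$ be its convolution with $f_V$. Since $(\sqrt{q'}-\sqrt q)^2\le\min\{(q'-q)^2/q,\,|q'-q|\}$, we have $H^2(q',q_x)\le C\Omega^{-2\beta-1}$. Thus
\[
\Delta_s(x)\ge a_0\chi^{(l-1)}(0)/\Omega-Cs\,\Omega^{-2\beta-1}.
\]
Taking $\Omega$ to be a large multiple of $s^{1/(2\beta)}$ gives $\Delta_s(x)\gtrsim s^{-1/(2\beta)}$ uniformly on this set. Theorem~\ref{thm:rate}(2) now applies.

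\paragraph{Lower bound in case (2).}
For small $a_0>0$, there is a subset of $\{U\le t^*\}$ of positive probability on which $f(y\mid x)\ge w_0(y):=a_0e^{-y^2/(2\sigma_0^2)}$ for all $y$. There, $f(y\mid x)-w_0(y)\sin(\Omega y)$ is a density. Its null probability exceeds $e(x)$ by $\int_0^\infty w_0(y)\sin(\Omega y)\,dy\sim a_0/\Omega$ as $\Omega\to\infty$.

As a function of $y$, the product $w_0(y)f_V(z-y)$ is proportional to a normal density with variance $\sigma_1^2=(\sigma^{-2}+\sigma_0^{-2})^{-1}$. The new noisy density $q'$ therefore satisfies $|q'-q_x|\le q_xe^{-\sigma_1^2\Omega^2/2}$, so that $H^2(q',q_x)\le e^{-\sigma_1^2\Omega^2}$. With $\Omega=\sqrt{2\log s}/\sigma_1$, we get $\Delta_s(x)\gtrsim(\log s)^{-1/2}$ for large $s$, uniformly on this set. Theorem~\ref{thm:rate}(2) completes the proof. \qed

\end{document}
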